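\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Csp}{C_{\operatorname{sp}}}
\newcommand{\Cid}{C_{\operatorname{id}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\T}{\intercal}

\begin{document}
\title[The cost of the hierarchical matrix product]{On the cost of the near-best approximation of the hierarchical matrix product}
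\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known algorithms for multiplying two hierarchical matrices of order $N$ with bounded block ranks take on the order of $N\log^2N$ operations, although the factors and the result occupy only $\Ord(N\log N)$ storage. We show that almost all of the additional logarithm can be removed. Suppose that the cluster tree is balanced and that the ranks, the leaf size and the sparsity constant are bounded. Then, for any fixed $\varepsilon,\eta>0$, a randomized algorithm with $\Ord(N\log^{1+\eta}N)$ operations approximates the product so that the expected squared Frobenius error of each block is at most $1+\varepsilon$ times the smallest possible one. For arbitrary ranks and cluster trees, we bound the cost in terms of the exponent of rectangular matrix multiplication. For fixed $\varepsilon$ and equal ranks and leaf size, we prove that this bound is optimal in the worst case, up to an arbitrarily small power of the rank times the depth. If the idempotency constant is bounded as well, we also reduce the best approximation itself to small singular value decompositions. All results count operations in exact arithmetic and rely on fast matrix multiplication.
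\end{abstract}

\maketitle

\section{Introduction}
Hierarchical matrices, or $\cH$-matrices, were introduced in \cite{Hac99} as a way to compute with the dense matrices that come from non-local operators. A matrix of order $N$ is split along a tree of depth $p$ into blocks which are either small or of rank at most $k$. If the sparsity constant of the tree is bounded and the leaf size is at most $k$, as we assume in this introduction, the matrix is stored in $\Ord(kpN)$ numbers. Typically, $p=\Ord(\log N)$.

Inversion, triangular factorizations and matrix functions in this format are all built on the matrix product. The exact product has larger block ranks than its factors and has to be compressed. The natural target is its best approximation with a prescribed block rank $k^\star$.

For trees with a bounded idempotency constant, Grasedyck and Hackbusch \cite{GH03} compute the best approximation with $\Ord(k^3p^3N)$ operations. They also analyze a cheaper algorithm, quadratic in $p$, which truncates intermediate results and thereby gives up optimality. B\"orm \cite{Boe17} lowers the work for these truncations to $\Ord(k^2pN)$, but the products of $\cH$-matrix blocks with vectors keep the total at $\Ord(k^2p^2N)$. D\"olz, Harbrecht and Multerer \cite{DHM19} postpone all truncations to the end. They represent each block of the product exactly and compress it once, using matrix-vector products. Their main result, Theorem~5.4 in the arXiv version, bounds the cost by $(p+1)^2N$ times a polynomial in the ranks, plus the local work of the compression scheme. It is the starting point of this article.

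The factor $p^2$ appears in the other approaches known to us as well. Fast matrix multiplication inside the blocks gives the cost $\Ord(k^{\omega-1}p^2N)$ for exact products of quasiseparable matrices in a hierarchical format, see \cite{PS18}, where $\omega$ is the exponent of matrix multiplication. The exact product of multilevel low-rank matrices in \cite[Appendix~F]{PHB24} costs $\Ord(k^2p^2N)$. Peeling methods, cf.\ \cite{CDHMMP25,LLY11,Mar16}, apply the whole product to at least of the order of $kp$ vectors. Linear cost is attained for $\cH^2$-matrices, see \cite{Boe23,Boe24}, but this requires nested bases.

We show that the factor $p^2$ is not inherent. Given $0<\varepsilon\le1$, let $\kappa=\max\{k,\lceil4k^\star/\varepsilon\rceil\}$, and let $d\le p+1$ be a number of levels after which the size of every cluster has at least halved. For every $\eta>0$, our algorithm needs
\begin{equation}\label{eq:intro}
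\Ord\bigg((\kappa p)^{\eta}\,\frac{M\big(\kappa d,\kappa d,\kappa(p+1)\big)}{\kappa d}\,N\bigg)
\end{equation}
operations. Here, $M(x,y,z)$ is the asymptotic cost of multiplying a dense $x\times y$ matrix by a dense $y\times z$ matrix. In each block, the expected squared Frobenius error is at most $1+\varepsilon$ times that of the best approximation. No bound on the idempotency constant is needed.

For bounded $\kappa$ and $d$, the cost \eqref{eq:intro} is $\Ord(N\log^{1+\eta}N)$. For other parameters, it can be evaluated with the recent bounds on matrix multiplication in \cite{ABZ26,Ope26,Uzn26}. On every cluster tree, it is $\Ord((\kappa p)^{5/4+\eta}N)$. For bounded $d$ and $\kappa=\Ord(\log N)$, it is $\Ord(N\log^{17/8+\eta}N)$, where $\kappa^2p^2N$ would give $N\log^4N$. We also construct trees on which, for $k^\star=k$ and fixed $\varepsilon$, no algorithm based on rational operations, sign tests and random numbers improves on \eqref{eq:intro} by more than an arbitrarily small power of $kp$.

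For a bounded idempotency constant, we give two further algorithms, which aim at high accuracy. With $k^\star\le k$, the first one computes the best approximation itself from $\Ord(d(kp)^{\omega-1+\eta}N)$ operations and singular value decompositions of order $\Ord(kp)$. The second one needs no such decompositions and reaches the factor $1+\varepsilon$ in expectation at $\log(2/\varepsilon)$ times this cost.

The factor $p^2$ arises because every level of one matrix meets every level of the other. Our main idea is to treat all these encounters together. On a given cluster, they form a single dense product in which two dimensions are about $kp$ and the third is the size of the cluster. In a balanced tree, the clusters on all but $\Ord(\log(kp))$ levels are larger than any prescribed power of $kp$. By a theorem of Lotti and Romani \cite{LR83}, products of such an elongated shape cost little more than reading their data. The constants involved are large, and we do not consider rounding errors. The results therefore concern asymptotic complexity and not practical running times.

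Section~\ref{sec:pre} fixes the notation and collects the facts on dense products that we use. In Section~\ref{sec:mult}, we reduce the $\cH$-matrix multiplication to six calls of one basic operation. Section~\ref{sec:approx} provides the truncation operator and its error analysis. The cost estimates, including the main theorem, are proved in Section~\ref{sec:cost}, and the lower bound follows in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Hierarchical matrices}
We work in the setting of \cite{DHM19}. Let $\cI$ be an index set with $N$ elements.

\begin{definition}
A \emph{cluster tree} is a tree with root $\cI$ whose vertices, the \emph{clusters}, are non-empty subsets of $\cI$, and in which each inner cluster is the disjoint union of its children. A \emph{block-cluster tree} $\cB$ has the root $\cI\times\cI$, and the children of an inner vertex $\tau\times\sigma$ are all products of a child of $\tau$ with a child of $\sigma$. The leaves of $\cB$ are divided into the \emph{farfield} $\cF$ and the \emph{nearfield}. Each nearfield block $\tau\times\sigma$ satisfies $\min\{\#\tau,\#\sigma\}\le n_{\min}$.

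The set $\cH(\cB,k)$ consists of the real $N\times N$ matrices whose farfield blocks have rank at most $k$. Farfield blocks are stored as $\mat U\mat V^\T$, where the factors have at most $k$ columns. Nearfield blocks are stored entry by entry.
\end{definition}

Two clusters are either disjoint or nested. We denote the depth of $\cB$ by $p\ge1$ and ignore all clusters on levels greater than $p$. The \emph{sparsity constant} $\Csp$ bounds the number of blocks in $\cB$ with a given row cluster and the number with a given column cluster. The \emph{idempotency constant} $\Cid$ bounds, for each leaf $b$ of $\cB$, the number of blocks $\tau\times\sigma\subset b$ for which there is a cluster $\rho$ with $\tau\times\rho,\rho\times\sigma\in\cB$. It is needed only in Section~\ref{sec:best}.

\begin{definition}
Let $d\in\{1,\dots,p+1\}$. The cluster tree is \emph{$d$-balanced} if, for each cluster $\tau$, all descendants $d$ levels below $\tau$ have at most $\#\tau/2$ elements.
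\end{definition}

Every cluster tree is $(p+1)$-balanced. A tree obtained by splitting clusters into halves which differ by at most one element is $2$-balanced.

We compute with exact real numbers. An \emph{operation} is an addition, subtraction, multiplication, division or sign test, the reading of an input number, or the drawing of a standard Gaussian number. As usual in this context, index manipulations are not counted. A \emph{Gaussian matrix} has independent standard Gaussian entries.

\subsection{Dense products}
The product of an $x\times y$ and a $y\times z$ matrix is said to have the \emph{shape} $(x,y,z)$. For real $a,b,c\ge0$, let $\omega(a,b,c)$ be the infimum of all $\gamma$ such that products of shape $(\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil)$ can be computed with $\Ord(n^\gamma)$ arithmetic operations, and let $\omega=\omega(1,1,1)$. The same exponents result if the tensor rank, i.e., the number of multiplications in a bilinear algorithm, is counted instead. The function $\omega(a,b,c)$ is symmetric, monotone, positively homogeneous and subadditive, and it lies between $a+b$ and $a+b+c$, see \cite{BCS97,LR83}. For $x,y,z\ge1$, we put
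\[
M(x,y,z)=2^{\omega(\log_2x,\,\log_2y,\,\log_2z)}.
\]
Thus, $M$ is symmetric and monotone, and
\begin{equation}\label{eq:Mbasic}
M(x,x,x)=x^\omega,\qquad M(x,y,z)\ge xy,\qquad M(\lambda x,y,z)\le\lambda M(x,y,z)\quad(\lambda\ge1).
\end{equation}
For integers $x,y,z$, the number $M(x,y,z)$ is the limit of the $j$-th root of the tensor rank of the shape $(x^j,y^j,z^j)$.

We need two classical results. The first one, from \cite{LR83}, states that
\begin{equation}\label{eq:LR}
\lim_{t\to\infty}\big(\omega(1,1,t)-t\big)=1.
\end{equation}
The second one is the recursion behind Sch\"onhage's asymptotic sum inequality, see \cite{Sch81} and \cite[Section~15.5]{BCS97}. If $g$ independent products of shape $(x,y,z)$ together have the tensor rank $R$, then $g$ independent products of shape $(x^j,y^j,z^j)$ have tensor rank at most $g\lceil R/g\rceil^j$. Since $R\ge g$, this gives $M(x,y,z)\le\lceil R/g\rceil\le 2R/g$, that is,
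\begin{equation}\label{eq:sum}
R\ge\frac g2\,M(x,y,z).
\end{equation}

A product of shape $((gx)^j,(gx)^j,z^j)$ with a block diagonal first factor consists of $g^j$ independent products of shape $(x^j,x^j,z^j)$. Applying \eqref{eq:sum} and taking $j$-th roots, we find $M(gx,gx,z)\ge gM(x,x,z)$. With $g=\lfloor y/x\rfloor$, it follows that
\begin{equation}\label{eq:mono}
\frac{M(x,x,z)}{x}\le2\,\frac{M(y,y,z)}{y}\qquad\text{for positive integers $x\le y$ and $z$.}
\end{equation}

Finally, it was recently shown that
\begin{equation}\label{eq:recent}
\omega(1,1,t)\le1+t+\frac1{4t}\qquad(t\ge1).
\end{equation}
The case $t=1$ is due to \cite{Ope26} and the general case to \cite[Corollary~1.2]{Uzn26}. A proof for every field is given in \cite[Theorem~1.2]{ABZ26}. We use \eqref{eq:recent} only to turn our estimates into explicit exponents.

\section{The multiplication of $\cH$-matrices}\label{sec:mult}
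Let $\mat H,\mat K\in\cH(\cB,k)$ and $\mat L=\mat H\mat K$. We seek an approximation of $\mat L$ in $\cH(\cB,k^\star)$, where $k^\star\ge1$. Throughout, $\kappa$ is an integer with $\kappa\ge\max\{k,k^\star,n_{\min}\}$. A matrix whose rows are indexed by a cluster is extended by zero to all of $\cI$ whenever this is needed. Its number of columns is called its \emph{width}.

\subsection{Multilevel sums and batches}
Call two clusters $\tau,\sigma$ \emph{neighbours} if $\tau\times\sigma$ or $\sigma\times\tau$ belongs to $\cB$. Let $\cP$ be the set of all $\tau\times\sigma$ such that $\tau$ and $\sigma$ are neighbours or have a common neighbour. This set is closed under transposition, and each cluster is the row cluster of at most $2\Csp+4\Csp^2$ of its blocks. The two clusters of a block in $\cP$ are on the same level. Unless they are the root, their parents again form a block in $\cP$.

\begin{definition}
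A \emph{multilevel sum} is a matrix which is stored as
\[
\mat S=\sum_a\mat U_a\mat V_a^\T,\qquad\mat U_a\in\R^{\tau_a\times k_a},\quad\mat V_a\in\R^{\sigma_a\times k_a},
\]
where $k_a\le\kappa$ and $\tau_a\times\sigma_a\in\cP$, and where no block occurs more than $\Csp$ times.

A \emph{batch} for $\mat S$ is a list of \emph{requests} $(\tau_b\times\sigma_b,\mat X_b)$ with $\mat X_b\in\R^{\sigma_b\times k_b}$, where $k_b\le\kappa$ and $\tau_b\times\sigma_b\in\cP$, and where no block occurs more than $\Csp$ times. To \emph{evaluate} the batch means to compute $\mat S|_{\tau_b\times\sigma_b}\mat X_b$ for all $b$.
\end{definition}

The blocks of a multilevel sum may overlap, as in the multilevel low-rank matrices of \cite{PHDB23}. The transpose of a multilevel sum is a multilevel sum. So are $\mat H$ and $\mat K$, because a nearfield block can be factorized with an identity matrix on its shorter side.

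\subsection{The exact product}
The next lemma rests on the usual decomposition of the product, see \cite{GH03}, which also underlies the \texttt{sum}-expressions of \cite{DHM19}. What matters here is that all its terms can be requested at once.

\begin{lemma}\label{lem:product}
A representation of $\mat L$ as a multilevel sum is obtained by evaluating one batch for $\mat H$ and one batch for $\mat K^\T$.
\end{lemma}

\begin{proof}
Consider the triples $(\tau,\rho,\sigma)$ with $\tau\times\rho,\rho\times\sigma\in\cB$. Call a triple terminal if at least one of these two blocks is a leaf. The triples form a tree with root $(\cI,\cI,\cI)$, in which a non-terminal triple is split into all triples of children. Hence, the sets $\tau\times\rho\times\sigma$ of the terminal triples partition $\cI^3$, and
\[
\mat L=\sum_{(\tau,\rho,\sigma)\text{ terminal}}\mat H|_{\tau\times\rho}\mat K|_{\rho\times\sigma}.
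\]
If $\rho\times\sigma$ is a leaf with $\mat K|_{\rho\times\sigma}=\mat U\mat V^\T$, the summand is $(\mat H|_{\tau\times\rho}\mat U)\mat V^\T$. Otherwise, $\tau\times\rho$ is a leaf with $\mat H|_{\tau\times\rho}=\mat U\mat V^\T$, and the summand is $\mat U(\mat K^\T|_{\sigma\times\rho}\mat V)^\T$. All widths are at most $\kappa$, and any two entries of a triple leave at most $\Csp$ choices for the third one. Therefore, the products in parentheses form two batches, and the result is a multilevel sum.
\end{proof}

\subsection{$\cH$-matrix multiplication using batches}
Following \cite{DHM19}, we compress each farfield block $\mat A$ of the exact product only once, with a truncation operator $\mathfrak T$ which needs nothing but products with $\mat A$ and $\mat A^\T$. The operator in Section~\ref{sec:approx} asks for one product $\mat A\bs\Omega$ and afterwards for one product $\mat A^\T\mat Y$. We choose $\kappa$ so large that both have width at most $\kappa$. If the operator is run on all blocks side by side, these products form two batches. Thus, Algorithm~\ref{alg:mult} evaluates six batches in total.

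\begin{algorithm}[htb]
\caption{Approximation $\tilde{\mat L}\in\cH(\cB,k^\star)$ of $\mat L=\mat H\mat K$}\label{alg:mult}
\begin{algorithmic}[1]
\State Represent $\mat L$ as a multilevel sum by Lemma~\ref{lem:product}.
\State Compute exactly all nearfield blocks of $\mat L$ and all farfield blocks with a side of length at most $k^\star$. To this end, evaluate one batch for $\mat L$ and one for $\mat L^\T$, with an identity matrix on the shorter side of each block.
\State Set $\tilde{\mat L}|_b=\mathfrak T(\mat L|_b)$ for all remaining $b\in\cF$ simultaneously.
\end{algorithmic}
\end{algorithm}

\section{Low-rank approximation}\label{sec:approx}
In this section, we abbreviate $r=k^\star$ and write $\err(\mat A)$ for the distance of $\mat A$ from the matrices of rank at most $r$ in the Frobenius norm. Our truncation operator is the randomized range approximation of \cite{HMT11}, followed by subspace iteration. The latter takes the place of the customary singular value decomposition, so that only rational operations and tests occur.

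\subsection{Subspace iteration}
It is known that subspace iteration yields near-best approximations without any gap between the singular values, see \cite{MM15}. We need a bound in expectation and include a short proof.

\begin{lemma}\label{lem:power}
Let $\mat B$ be a real matrix, let $q\ge1$ be an integer, and let $\bs\Psi$ be a Gaussian matrix of width $r$. The orthogonal projection $\bs\Pi$ onto the range of $(\mat B\mat B^\T)^q\bs\Psi$ satisfies
\[
\Ex\|\mat B-\bs\Pi\mat B\|_F^2\le\Big(1+\frac{4r}{\pi q}\Big)\err(\mat B)^2.
\]
\end{lemma}

\begin{proof}
If $\mat B$ has rank at most $r$, then $\bs\Pi\mat B=\mat B$ almost surely. Otherwise, we restrict ourselves to the range of $\mat B$ and use an orthonormal basis in which $\mat B\mat B^\T$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\dots>0$. The matrix $\bs\Psi$ remains Gaussian. Below, $j$ runs through the indices up to $r$ and $i$ through the remaining ones, so that $\err(\mat B)^2=\sum_i\lambda_i$.

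Let $\bs\Psi_1$ consist of the first $r$ rows of $\bs\Psi$ and $\bs\Psi_2$ of the others. Put $\mat F=\bs\Psi_2\bs\Psi_1^{-1}$ and $T_{ij}=(\lambda_i/\lambda_j)^qF_{ij}$. The range of $\bs\Pi$ is spanned by the vectors $\mat e_j+\sum_iT_{ij}\mat e_i$, and its kernel contains the vectors $\mat e_i-\sum_jT_{ij}\mat e_j$. Now, $1-\Pi_{jj}$ is the squared distance of $\mat e_j$ from the range, and $\Pi_{ii}$ is the squared distance of $\mat e_i$ from the kernel. Hence,
\[
1-\Pi_{jj}\le\sum_i\min\{1,T_{ij}^2\},\qquad\Pi_{ii}\le\sum_j\min\{1,T_{ij}^2\}.
\]
Using $\tr\bs\Pi=r$, we obtain
\begin{align*}
\|\mat B-\bs\Pi\mat B\|_F^2-\err(\mat B)^2
&=\sum_j(\lambda_j-\lambda_{r+1})(1-\Pi_{jj})+\sum_i(\lambda_{r+1}-\lambda_i)\Pi_{ii}\\
&\le\sum_{i,j}(\lambda_j-\lambda_i)\min\{1,T_{ij}^2\}.
\end{align*}

Let $\mat n$ be a unit vector orthogonal to all rows of $\bs\Psi_1$ but the $j$-th one. Then $F_{ij}$ is the quotient of the $i$-th and the $j$-th entry of $\bs\Psi\mat n$. These are independent standard Gaussians, so $F_{ij}$ has the standard Cauchy distribution. For $x=\lambda_i/\lambda_j$, this yields
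\[
\Ex\min\{1,T_{ij}^2\}=\frac2\pi\int_0^\infty\frac{\min\{1,x^{2q}f^2\}}{1+f^2}\,\mathrm df
\le\frac2\pi\int_0^\infty\min\{f^{-2},x^{2q}\}\,\mathrm df=\frac4\pi x^q.
\]
Since $(\lambda_j-\lambda_i)x^q=\lambda_i(1-x)x^{q-1}\le\lambda_i/q$, summation over $i$ and $j$ completes the proof.
\end{proof}

\subsection{The truncation operator}
Let $0<\varepsilon\le1$ and $s=\lceil4r/\varepsilon\rceil$, and let $q$ be the smallest power of two with $q\ge s$. Algorithm~\ref{alg:trunc} defines $\mathfrak T$. If no column is left in step 2 or 4, its result is zero.

\begin{algorithm}[htb]
\caption{Truncation $\mathfrak T(\mat A)$ of $\mat A\in\R^{\tau\times\sigma}$ to rank $r<\min\{\#\tau,\#\sigma\}$}\label{alg:trunc}
\begin{algorithmic}[1]
\State Draw a Gaussian matrix $\bs\Omega$ of width $\min\{s,\#\tau,\#\sigma\}$ and request $\mat Y=\mat A\bs\Omega$.
\State Keep a maximal linearly independent set of columns of $\mat Y$. Put $\mat G=\mat Y^\T\mat Y$.
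\State Request $\mat W=\mat A^\T\mat Y$ and draw a Gaussian matrix $\bs\Psi\in\R^{\tau\times r}$.
\State Compute $\mat E=(\mat G^{-1}\mat W^\T\mat W)^q\mat G^{-1}(\mat Y^\T\bs\Psi)$ by repeated squaring. Keep a maximal linearly independent set of columns of $\mat E$.
\State Return the factors of $\big(\mat Y\mat E(\mat E^\T\mat G\mat E)^{-1}\big)(\mat W\mat E)^\T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trunc}
The matrix $\mathfrak T(\mat A)$ has rank at most $r$, and
\[
\Ex\|\mat A-\mathfrak T(\mat A)\|_F^2\le(1+\varepsilon)\err(\mat A)^2.
\]
\end{lemma}

\begin{proof}
The matrix $\mat P=\mat Y\mat G^{-1}\mat Y^\T$ is the orthogonal projection onto the range of $\mat A\bs\Omega$. For $\mat B=\mat P\mat A=\mat Y\mat G^{-1}\mat W^\T$, we have
\[
(\mat B\mat B^\T)^q=\mat Y(\mat G^{-1}\mat W^\T\mat W)^q\mat G^{-1}\mat Y^\T.
\]
Thus, the columns of $\mat Y\mat E$ are a basis of the range of $(\mat B\mat B^\T)^q\bs\Psi$, and $\mathfrak T(\mat A)=\bs\Pi\mat A=\bs\Pi\mat B$ with $\bs\Pi$ as in Lemma~\ref{lem:power}. We have $\err(\mat B)\le\err(\mat A)$ and $4r/(\pi q)\le\varepsilon/2$. Therefore, the theorem of Pythagoras and Lemma~\ref{lem:power}, applied for fixed $\bs\Omega$, give
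\[
\Ex\|\mat A-\mathfrak T(\mat A)\|_F^2\le\Ex\big(\|\mat A-\mat B\|_F^2+\err(\mat B)^2\big)+\frac\varepsilon2\err(\mat A)^2.
\]
It remains to bound the expectation on the right by $(1+\varepsilon/2)\err(\mat A)^2$.

If $\bs\Omega$ has fewer than $s$ columns, its width is at least the rank of $\mat A$. Then $\mat B=\mat A$ almost surely, and we are done. Otherwise, we argue as in \cite[Section~10]{HMT11}. Let the columns of $\mat V$ be $r$ leading right singular vectors of $\mat A$. Put $\mat A_\perp=\mat A-\mat A\mat V\mat V^\T$ and $\bs\Omega_1=\mat V^\T\bs\Omega$. The matrix $\mat Z=\mat A\bs\Omega\bs\Omega_1^+\mat V^\T$ has rank at most $r$ and satisfies $\mat P\mat Z=\mat Z$. Almost surely, $\mat A-\mat Z=\mat A_\perp-\mat A_\perp\bs\Omega\bs\Omega_1^+\mat V^\T$, whence
\[
\|\mat A-\mat B\|_F^2+\err(\mat B)^2\le\|\mat A-\mat Z\|_F^2=\err(\mat A)^2+\|\mat A_\perp\bs\Omega\bs\Omega_1^+\|_F^2.
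\]
The matrix $\mat A_\perp\bs\Omega$ is independent of the Gaussian $r\times s$ matrix $\bs\Omega_1$, and the mean of the inverse Wishart distribution gives $\Ex\|\bs\Omega_1^+\|_F^2=r/(s-r-1)$. Consequently, the last term has the expectation $\err(\mat A)^2\,r/(s-r-1)$. The claim follows from $s-r-1\ge2r/\varepsilon$.
\end{proof}

\section{Cost of the $\cH$-matrix multiplication}\label{sec:cost}
We begin with the cost of some dense products and with a decomposition of the cluster tree. From these, we derive the cost of a batch and then the main theorem. Let the cluster tree be $d$-balanced and put
\[
m=\kappa d,\qquad w=\kappa(p+1),\qquad\Phi=\frac{M(m,m,w)}{m}.
\]
By \eqref{eq:Mbasic} and \eqref{eq:mono}, we have
\begin{equation}\label{eq:Phi}
\max\{w,m^{\omega-1}\}\le\Phi\le2w^{\omega-1}.
\end{equation}

We fix $0<\eta\le1$. By \eqref{eq:LR}, there is an integer $t\ge1$ with $\omega(1,1,t)\le t+1+\eta$. Constants in the $\Ord$-notation may depend on $\eta$ and $\Csp$. We write $X\lesssim Y$ if $X=\Ord(w^{c\eta}Y)$ with an absolute constant $c$. In particular, $\log w\lesssim1$. As $\eta$ is arbitrary, we may replace $c\eta$ by $\eta$ in the final statements.

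\subsection{Auxiliary estimates}
\begin{lemma}\label{lem:dense}
The cost of a product whose shape is a permutation of $(x,y,z)$ is
\begin{itemize}
\item[(a)] $\lesssim(x+y)\Phi$, if $x\lesssim m$ and $z\lesssim w$;
\item[(b)] $\lesssim(y+w^t)v$, if $x,z\lesssim v$ for an integer $1\le v\le w$;
\item[(c)] $\lesssim x^{\omega-2}yz$, if $x\le\min\{y,z\}$ and $x\lesssim w$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that the cost is $\lesssim M(x,y,z)$, uniformly in $x,y,z\le w$. Let $J=\lceil1/\eta\rceil$ and $n=w^{1/J}$, and round $\log_nx$, $\log_ny$, $\log_nz$ up to integers $a_1,a_2,a_3\le J$. There are only finitely many such triples. Hence, the cost is $\Ord(n^{\omega(a_1,a_2,a_3)+1})$, which is $\Ord(n^4M(x,y,z))$ by \eqref{eq:Mbasic}.

For (a), we may assume $x\le m$ and $z\le w$ after splitting the product into $\lesssim1$ parts. Let $u=\min\{x,y\}$. The product splits into at most $(x+y)/u$ products with the dimensions $u,u,w$. Each of them costs $\lesssim M(u,u,w)\le2u\Phi$, due to \eqref{eq:mono}.

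For (b), we may assume $x,z\le v$. We use $\lceil y/v^t\rceil$ products with the dimensions $v,v^t,v$, each of cost $\Ord(v^{t+1+2\eta})$. For (c), we use $\Ord(yz/x^2)$ square products of order $x$.
\end{proof}

Let $n_0$ be the smallest power of two with $n_0\ge w^{t+1}$. A cluster $\tau$ is called \emph{large} if $\#\tau\ge n_0$ and \emph{small} otherwise. It is of \emph{class} $j$ if $2^j\le\#\tau<2^{j+1}$. A cluster has at most one child in its own class. Thus, each class decomposes into maximal paths, which we call \emph{chains}. This is a variant of the heavy path decomposition of \cite{ST83}.

The topmost cluster of a chain is its \emph{head}. A chain contains at most $d$ clusters, and these are either all small or all large. Let $\mathcal Q$ be the set of pairs $Q=(\cC,\cC')$ of small chains for which $\cP$ contains a block $\tau\times\sigma$ with $\tau\in\cC$ and $\sigma\in\cC'$. We say that such a block \emph{belongs} to $Q$. We denote the two heads by $\tau_Q$ and $\sigma_Q$ and put $\mu_Q=\min\{\#\tau_Q,\#\sigma_Q\}$.

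\begin{lemma}\label{lem:count}
There are at most $N/2^j$ chains of class $j$ and at most $N/w^t$ large clusters. Moreover,
\[
\sum_{\tau\text{ small head}}\#\tau\lesssim N,\qquad\sum_{\tau\text{ small}}\#\tau\lesssim dN,\qquad\sum_{Q\in\mathcal Q}\mu_Q\lesssim N.
\]
\end{lemma}

\begin{proof}
Nested clusters of the same class lie on the same chain. Hence, the heads of one class are pairwise disjoint. This bounds the number of chains. It also bounds the first two sums, since there are only $\log_2n_0\lesssim1$ small classes. Each of the $p+1\le w$ levels contains at most $N/n_0$ large clusters.

For $Q\in\mathcal Q$, consider the block of smallest level which belongs to $Q$. One of its clusters is a head, because otherwise the block of the two parents would belong to $Q$ as well. We charge $\mu_Q$ to this head, whose size is at least $\mu_Q$. Each head occurs in $\Ord(1)$ blocks of $\cP$ and is thus charged $\Ord(1)$ times. This reduces the third sum to the first one.
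\end{proof}

\subsection{Cost of a batch}
A \emph{family} is a finite collection of matrices $\mat V_a\in\R^{\sigma_a\times k_a}$, where the $\sigma_a$ are clusters. We say that $\mat V_a$ \emph{sits at} $\sigma_a$. Given a second family $\mat X_b\in\R^{\sigma_b\times k_b}$, we write $a\sim b$ if $\sigma_a\cap\sigma_b\ne\emptyset$, and we consider two tasks.
\begin{itemize}
\item[(G)] Compute $\mat V_a^\T\mat X_b$ for all $a\sim b$.
\item[(E)] Given $\mat G_{ab}\in\R^{k_a\times k_b}$ for all $a\sim b$, compute $\mat Y_b=\sum_{a\sim b}\mat V_a|_{\sigma_b}\mat G_{ab}$ for all $b$.
\end{itemize}
In (E), only the clusters and the widths of the second family matter.

For a cluster $\rho$, let $\mat V_{[\rho]}$ be obtained by placing side by side all members which sit at $\rho$ or at one of its ancestors, restricted to the rows in $\rho$. The matrix $\mat X_{[\rho]}$ is defined in the same way. The following proof uses an upward recursion of the kind that is familiar from $\cH^2$-matrices, cf.\ \cite{Boe10}.

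\begin{lemma}\label{lem:large}
Suppose that both families sit at large clusters only, with total width $\Ord(\kappa)$ at each of them. Then $\lesssim wN$ operations suffice to compute $\mat V_{[\rho]}^\T\mat X_{[\rho]}$ for all large $\rho$ and to solve \textup{(G)} and \textup{(E)}.
\end{lemma}

\begin{proof}
For a large cluster $\rho$, let $\rho^\circ$ be $\rho$ without its large children. The sets $\rho^\circ$ are pairwise disjoint. The matrices $\mat V_{[\rho]}$ and $\mat X_{[\rho]}$ have width $\Ord(w)$. We obtain $\mat V_{[\rho]}^\T\mat X_{[\rho]}$ from $(\mat V_{[\rho]}|_{\rho^\circ})^\T\mat X_{[\rho]}|_{\rho^\circ}$ by adding a submatrix of $\mat V_{[\rho']}^\T\mat X_{[\rho']}$ for each large child $\rho'$. By Lemma~\ref{lem:dense}(b) and Lemma~\ref{lem:count}, the total cost is
\[
\lesssim\sum_{\rho\text{ large}}\big((\#\rho^\circ+w^t)w+w^2\big)\le3wN.
\]
If $a\sim b$ and $\rho$ is the smaller one of $\sigma_a$ and $\sigma_b$, then $\mat V_a^\T\mat X_b$ is a block of $\mat V_{[\rho]}^\T\mat X_{[\rho]}$. This solves (G).

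An index in $\rho^\circ$ lies in a large cluster if and only if this cluster is $\rho$ or an ancestor of $\rho$. Hence, the rows in $\rho^\circ$ of all $\mat Y_b$ are given by the single product $\mat V_{[\rho]}|_{\rho^\circ}[\mat G_{ab}]_{a,b}$, where $a$ and $b$ run through the members at these clusters. Its dimensions are the same as before, which solves (E) at the same cost.
\end{proof}

We call a family \emph{thin} if its total width is $\Ord(\kappa)$ at each large cluster, $\Ord(m)$ on each small chain, and $\lesssim N$ altogether.

\begin{lemma}\label{lem:thin}
For two thin families, \textup{(G)} and \textup{(E)} can be solved with $\lesssim\Phi N$ operations.
\end{lemma}

\begin{proof}
The pairs $a\sim b$ with two large clusters are covered by Lemma~\ref{lem:large} and \eqref{eq:Phi}. We assign every other pair to the small chain which contains the smaller one of its two clusters.

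Let $\cC$ be a small chain with head $\rho$, and let $m_\cC=\Ord(m)$ be the total width of both families on $\cC$. Let $\mat V_\cC$ collect the members of the first family on $\cC$, and let $\mat V_\cC'$ collect those at proper ancestors of $\rho$, both with row set $\rho$. Define $\mat X_\cC$ and $\mat X_\cC'$ accordingly. The small ancestors of $\rho$ lie on at most $\log_2n_0$ chains. Thus, the primed matrices have width $\Ord(w+m\log n_0)\lesssim w$.

The pairs assigned to $\cC$ correspond exactly to the blocks of
\[
\mat V_\cC^\T[\mat X_\cC,\mat X_\cC']\qquad\text{and}\qquad(\mat V_\cC')^\T\mat X_\cC.
\]
For (G), we compute these two products. For (E), we arrange the given $\mat G_{ab}$ in two matrices $\mat G$ and $\mat G'$ with the same block layout and compute $\mat V_\cC\mat G$ and $\mat V_\cC'\mat G'$. We then add each block column to the corresponding $\mat Y_b$, omitting the rows outside $\sigma_b$. In both cases, Lemma~\ref{lem:dense}(a) bounds the cost by $\lesssim(m_\cC+\#\rho)\Phi$. Thinness and Lemma~\ref{lem:count} show that the sum over all small chains is $\lesssim\Phi N$.
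\end{proof}

The factors of a multilevel sum need not be thin, since their total width can be of order $\kappa N$. We overcome this by merging terms.

\begin{lemma}\label{lem:batch}
Every batch for a multilevel sum $\mat S$ can be evaluated exactly with $\lesssim\Phi N$ operations.
\end{lemma}

\begin{proof}
We first merge the terms of $\mat S$. For $Q\in\mathcal Q$, collect all terms whose block belongs to $Q$. We extend their factors by zero to the heads $\tau_Q$ and $\sigma_Q$ and place them side by side. This gives one term of some width $k_Q=\Ord(m)$. If $k_Q>\mu_Q$, we multiply the two factors and write the result with an identity matrix on its shorter side, which lowers the width to $\mu_Q$.

By Lemma~\ref{lem:dense}(c), such a multiplication costs $\lesssim m^{\omega-2}k_Q(\#\tau_Q+\#\sigma_Q)$. A head is less than twice as large as any cluster on its chain, and each cluster occurs in $\Ord(1)$ of the original terms. Hence, by Lemma~\ref{lem:count} and \eqref{eq:Phi}, the total cost is
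\begin{equation}\label{eq:merge}
\lesssim m^{\omega-2}\kappa\sum_{\tau\text{ small}}\#\tau\lesssim m^{\omega-1}N\le\Phi N.
\end{equation}

Terms with at least one large cluster are left unchanged. Their total width is $\Ord(\kappa N/w^t)=\Ord(N)$, while the merged terms have total width at most $\sum_Q\mu_Q\lesssim N$. No factor has moved to another chain, and the factors at large clusters are untouched. We have thus obtained a representation $\mat S=\sum_a\mat U_a\mat V_a^\T$ in which both $(\mat U_a)$ and $(\mat V_a)$ are thin.

Next, we merge the requests in the same way. Those whose block belongs to $Q$ become one request $(\tau_Q\times\sigma_Q,\mat X_Q)$ of width $k_Q'=\Ord(m)$. Since the original matrices were extended by zero, the original answers are submatrices of $\mat S|_{\tau_Q\times\sigma_Q}\mat X_Q$. If $k_Q'>\mu_Q$, we ask for the block $\mat S|_{\tau_Q\times\sigma_Q}$ itself instead. This is a request to $\mat S$ or to $\mat S^\T$ with an identity matrix of width $\mu_Q$. The subsequent multiplications by $\mat X_Q$ obey the bound \eqref{eq:merge} again.

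We are left with one list of requests to $\mat S$ and one to $\mat S^\T$. By symmetry, it suffices to treat the first one, say $(\tau_b\times\sigma_b,\mat X_b)$. By the count above, its widths define a thin family at the clusters $\sigma_b$ and also at the clusters $\tau_b$. We have
\[
\mat S|_{\tau_b\times\sigma_b}\mat X_b=\sum_{a\colon\tau_a\cap\tau_b\ne\emptyset}\mat U_a|_{\tau_b}\mat G_{ab},\qquad\mat G_{ab}=\mat V_a^\T\mat X_b,
\]
where $\mat G_{ab}=\mat 0$ if $\sigma_a\cap\sigma_b=\emptyset$. These are one task (G) and one task (E), so Lemma~\ref{lem:thin} applies.
\end{proof}

\subsection{Cost of the near-best approximation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the cluster tree be $d$-balanced, let $k^\star\ge1$, $0<\varepsilon\le1$ and $\eta>0$, and put $\kappa=\max\{k,n_{\min},\lceil4k^\star/\varepsilon\rceil\}$. For $\mat H,\mat K\in\cH(\cB,k)$, Algorithm~\ref{alg:mult} with the truncation from Algorithm~\ref{alg:trunc} can be carried out with at most
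\[
C\big(\kappa(p+1)\big)^\eta\,\frac{M\big(\kappa d,\kappa d,\kappa(p+1)\big)}{\kappa d}\,N
\]
operations, where $C$ depends only on $\eta$ and $\Csp$. Its result $\tilde{\mat L}\in\cH(\cB,k^\star)$ agrees with $\mat L=\mat H\mat K$ on the nearfield and satisfies
\begin{equation}\label{eq:blockerror}
\Ex\big\|\mat L|_b-\tilde{\mat L}|_b\big\|_F^2\le(1+\varepsilon)\min_{\operatorname{rank}\mat Z\le k^\star}\big\|\mat L|_b-\mat Z\big\|_F^2\qquad\text{for all }b\in\cF.
\end{equation}
In particular,
\[
\Ex\|\mat L-\tilde{\mat L}\|_F^2\le(1+\varepsilon)\min_{\mat Z\in\cH(\cB,k^\star)}\|\mat L-\mat Z\|_F^2.
\]
\end{theorem}

\begin{proof}
Estimate \eqref{eq:blockerror} is Lemma~\ref{lem:trunc}. Its sum over the farfield is the global estimate, since the leaves of $\cB$ partition $\cI\times\cI$. The six batches cost $\lesssim\Phi N$ by Lemma~\ref{lem:batch}.

It remains to count the other operations of Algorithm~\ref{alg:trunc}. For a block $b=\tau\times\sigma$, let $s_b\le\min\{\kappa,\#\tau,\#\sigma\}$ be the width of $\bs\Omega$. Besides drawing $\bs\Omega$ and $\bs\Psi$, we have to compute $\Ord(1)$ products with dimensions at most $s_b,s_b,n$, where $n\in\{\#\tau,\#\sigma\}$. By Lemma~\ref{lem:dense}(c) and (b), such a product costs $\lesssim\kappa^{\omega-1}n$ if the cluster is small and $\lesssim\kappa n$ if it is large.

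In addition, there are $\Ord(\log\kappa)$ multiplications, inversions and column selections for matrices of order at most $s_b$. Here, the columns of $\mat Y$ are selected by means of $\mat Y^\T\mat Y$, which has the same kernel. Each of these steps takes $\Ord(s_b^{\omega+\eta})$ operations, see \cite{IMH82} and \cite[Chapter~16]{BCS97}. This is covered by the previous bounds, because $s_b^\omega\le\kappa^{\omega-1}n$ always holds and $s_b^\omega\le\kappa^3\le\kappa n$ holds for a large cluster.

Each cluster occurs in at most $2\Csp$ farfield blocks. By Lemma~\ref{lem:count} and \eqref{eq:Phi}, the local work therefore adds up to
\[
\lesssim\kappa^{\omega-1}\sum_{\tau\text{ small}}\#\tau+\kappa\sum_{\tau\text{ large}}\#\tau\lesssim(\kappa^{\omega-1}d+w)N\le2\Phi N.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:explicit}
Let $\Csp$ be bounded and $\eta>0$. The cost in Theorem~\ref{thm:main} obeys the following bounds.
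\begin{itemize}
\item[(i)] For every cluster tree, it is $\Ord\big((\kappa p)^{\omega-1+\eta}N\big)$, where $\omega-1\le5/4$.
\item[(ii)] If $d$ is bounded and $\kappa=\Ord(\log^\beta N)$ for some fixed $\beta\ge0$, it is
\[
\Ord\Big(N(\log N)^{1+\beta+\frac{\beta^2}{4(1+\beta)}+\eta}\Big).
\]
In particular, it is $\Ord(N\log^{1+\eta}N)$ for bounded $\kappa$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:Phi} and \eqref{eq:recent}. In (ii), the balance implies $p=\Ord(\log N)$. By \eqref{eq:Mbasic} and \eqref{eq:mono}, we get $\Phi=\Ord\big((\log N)^{\omega(\beta,\beta,1+\beta)-\beta}\big)$. For $\beta=0$, the exponent is $\omega(0,0,1)=1$, so \eqref{eq:recent} is not needed. For $\beta>0$, we apply \eqref{eq:recent} to $\omega(\beta,\beta,1+\beta)=\beta\,\omega(1,1,1+1/\beta)$.
\end{proof}

\begin{remark}
The squared global error is never below the optimal one. By Markov's inequality, it is thus at most $1+\varepsilon/\delta$ times the optimal one with probability at least $1-\delta$.
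\end{remark}

\begin{remark}
Lemma~\ref{lem:batch} is deterministic and does not depend on the truncation operator. Any scheme which applies a block or its transpose $\ell$ times in succession, each time to at most $\kappa$ vectors, can be run on all farfield blocks with $\lesssim\ell\Phi N$ operations plus its local work. This includes the cross approximation and the Lanczos bidiagonalization used in \cite{DHM19}.
\end{remark}

\subsection{Cost of the best approximation}\label{sec:best}
The cost in Theorem~\ref{thm:main} grows like a power of $1/\varepsilon$. For very small $\varepsilon$ and for the best approximation itself, we use instead that the farfield blocks of $\mat L$ have rank $\Ord(w)$ if $\Cid$ is bounded, cf.\ \cite{GH03}. In this subsection, constants may also depend on $\Cid$.

\begin{theorem}\label{thm:best}
Let the cluster tree be $d$-balanced, let $\mat H,\mat K\in\cH(\cB,k)$ and $\eta>0$, and put $\kappa=\max\{k,k^\star,n_{\min}\}$ and $w=\kappa(p+1)$. The following holds with constants that depend only on $\eta$, $\Csp$ and $\Cid$.
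\begin{itemize}
\item[(i)] The non-zero singular values of all farfield blocks of $\mat L=\mat H\mat K$ and a best approximation of $\mat L$ in $\cH(\cB,k^\star)$ can be computed deterministically from $\Ord(dw^{\omega-1+\eta}N)$ operations and square roots, together with three singular value decompositions of order $\Ord(n_b)$ for each $b\in\cF$. Here, $n_b\le w$ and $\sum_bn_b^2=\Ord(dwN)$.
\item[(ii)] For $0<\varepsilon\le1$, a matrix $\tilde{\mat L}\in\cH(\cB,k^\star)$ which is exact on the nearfield and satisfies \eqref{eq:blockerror} can be computed with $\Ord\big(dw^{\omega-1+\eta}N\log(2/\varepsilon)\big)$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
We perform steps 1 and 2 of Algorithm~\ref{alg:mult}, which cost $\lesssim w^{\omega-1}N$ by Lemma~\ref{lem:batch} and \eqref{eq:Phi}. The block of each term of $\mat L$ either is in $\cB$ or lies inside a leaf of $\cB$. In the latter case, we move the term to this leaf by extending its factors by zero. A leaf receives at most $\Csp\Cid$ terms. For $b=\tau\times\sigma\in\cF$, the terms at $b$ and at its ancestors now give a factorization $\mat L|_b=\mat U_b\mat V_b^\T$ of width $\Ord(w)$, which we do not store separately.

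Put $n_b=\min\{w,\max\{\#\tau,\#\sigma\}\}$. By Lemma~\ref{lem:count}, there are at most $dN/2^j$ clusters of class $j$. Hence,
\begin{equation}\label{eq:nb}
\sum_{b\in\cF}n_b^2\le2\Csp\sum_{j\ge0}\frac{dN}{2^j}\min\{2^{j+1},w\}^2=\Ord(dwN).
\end{equation}
If $n_b<w$, we multiply the factors, at a cost $\lesssim wn_b^{\omega-1}\le w^{\omega-1}n_b$, and replace them by $\mat L|_b$ and an identity matrix. Both clusters of such a block are small, so these costs add up to $\lesssim dw^{\omega-1}N$. Now, $\mat U_b$ and $\mat V_b$ have width $\Ord(n_b)$ for all $b$.

We claim that $\lesssim dw^{\omega-1}N$ operations suffice to compute, for all $b$, any of
\begin{equation}\label{eq:three}
\bs\Gamma_b=\mat U_b^\T\mat U_b,\qquad\mat U_b^\T\bs\Psi_b,\qquad\mat U_b\mat E_b,
\end{equation}
where $\bs\Psi_b$ and $\mat E_b$ are given matrices of width $\Ord(\min\{\kappa,n_b\})$. If $\tau$ is small, we multiply directly at a cost $\lesssim(\#\tau+n_b)n_b^{\omega-1}$, and we sum up by Lemma~\ref{lem:count} and \eqref{eq:nb}. If $\tau$ is large, then $\mat U_b$ consists of some of the columns of $\mat U_{[\tau]}$, formed from the family of all left factors at large clusters. Thus, $\bs\Gamma_b$ is a submatrix of $\mat U_{[\tau]}^\T\mat U_{[\tau]}$, and the other two products are instances of (G) and (E). Lemma~\ref{lem:large} now proves the claim. The same applies to $\mat V_b$ and $\bs\Delta_b=\mat V_b^\T\mat V_b$. We drop the index $b$ for the rest of the proof.

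For (i), two singular value decompositions yield $\bs\Gamma^{1/2}$, $\bs\Delta^{1/2}$ and their pseudoinverses. A third one yields $\bs\Gamma^{1/2}\bs\Delta^{1/2}=\sum_j\varsigma_j\mat x_j\mat y_j^\T$ with $\varsigma_1\ge\varsigma_2\ge\dots>0$. The matrix $\mat U(\bs\Gamma^{1/2})^+$ is an isometry on the range of $\bs\Gamma$, which contains the $\mat x_j$, and $\mat U(\bs\Gamma^{1/2})^+\bs\Gamma^{1/2}=\mat U$. The analogous statements hold for $\mat V$. Therefore,
\[
\mat U\mat V^\T=\sum_j\varsigma_j\big(\mat U(\bs\Gamma^{1/2})^+\mat x_j\big)\big(\mat V(\bs\Delta^{1/2})^+\mat y_j\big)^\T
\]
is a singular value decomposition of the block. Its terms with $j\le k^\star$ form a best approximation, and their factors are computed as in \eqref{eq:three}.

For (ii), we only have to treat blocks with $k^\star<\min\{\#\tau,\#\sigma\}$. We apply Lemma~\ref{lem:power} to $\mat B=\mat U\mat V^\T$ with $q=\lceil2k^\star/\varepsilon\rceil$. Then $(\mat B\mat B^\T)^q\bs\Psi=\mat U\mat E$ with $\mat E=(\bs\Delta\bs\Gamma)^{q-1}\bs\Delta\mat U^\T\bs\Psi$. By means of $\mat E^\T\bs\Gamma\mat E$, we delete columns of $\mat E$ so that $\mat U\mat E$ becomes a basis of its range. This gives
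\[
\bs\Pi\mat B=\big(\mat U\mat E(\mat E^\T\bs\Gamma\mat E)^{-1}\big)(\mat V\bs\Gamma\mat E)^\T,
\]
and the lemma implies \eqref{eq:blockerror}.

Apart from \eqref{eq:three}, we have used $\Ord(1)$ matrix operations of order $\Ord(n_b)$ in (i) and $\Ord(\log q)\lesssim\log(2/\varepsilon)$ of them in (ii). Since \eqref{eq:nb} gives $\sum_bn_b^\omega=\Ord(dw^{\omega-1}N)$, both cost bounds follow.
\end{proof}

If a singular value decomposition of order $n$ is charged with $\Ord(n^\gamma)$ operations for some $\gamma>\omega$, the total cost in (i) is $\Ord(dw^{\gamma-1}N)$. For the customary charge $\gamma=3$ and bounded $d$, this is $\Ord(\kappa^2p^2N)$, compared with $\Ord(\kappa^3p^3N)$ in \cite{GH03}. Moreover, the singular values are known before the factors are formed. In each block, one may therefore choose the smallest rank that meets a given tolerance, as long as it does not exceed $k^\star$.

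\section{Examples with maximal cost}\label{sec:lower}
We now show that the dependence of the bound in Theorem~\ref{thm:main} on the rank, the depth and the balance cannot be improved in the worst case. In this section, $\kappa=k=k^\star=n_{\min}$, so that $m=kd$ and $w=k(p+1)$. For fixed $\varepsilon$, Theorem~\ref{thm:main} and \eqref{eq:Mbasic} give the upper bound $\Ord(w^\eta\Phi N)$.

An algorithm is understood here as a computation tree with the operations from Section~\ref{sec:pre}. It may use arbitrary real constants and may be tailored to $\cB$. We call it \emph{consistent} if it has the following property: whenever $\mat H$, $\mat K$ and $\mat H\mat K$ all belong to $\cH(\cB,k)$, it returns $\mat H\mat K$ in this format with positive probability. Every algorithm whose expected error is bounded by a finite multiple of the best one is consistent.

\begin{theorem}\label{thm:lower}
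For every $\eta>0$, there is a constant $c_\eta>0$ with the following property. For all integers $k,p\ge1$ and $1\le d\le p+1$, there are a $d$-balanced cluster tree and a block-cluster tree $\cB$ of depth $p\le2\log_2N$, with $\Csp=2$ and $n_{\min}=k$, on which every consistent algorithm needs at least
\[
c_\eta\big(k(p+1)\big)^{-\eta}\,\frac{M\big(kd,kd,k(p+1)\big)}{kd}\,N
\]
operations in the worst case. For $d=1$, this is the usual partition into off-diagonal blocks on a perfect binary tree, with $N=k2^p$.
\end{theorem}

\begin{proof}
Put $\nu=\lceil d/2\rceil$, $h=p+1-\nu$, $g=\lceil h/2\rceil$ and $N=2^h\nu k$. Then $h\ge p/2$ and $p+1\le8g$. We bisect the index set exactly $h$ times, which gives $2^h$ clusters of size $\nu k$. From each of them, we repeatedly split off a leaf of size $k$ until only $k$ indices remain. The resulting tree has depth $p$. It is $d$-balanced, since every downward path with $d$ edges starts with a bisection. The farfield consists of all products of two distinct siblings, and the nearfield of the diagonal blocks of the leaves.

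Consider a consistent algorithm with at most $T$ operations. We shall run it on inputs whose stored entries are constants or independent variables, and whose product always belongs to $\cH(\cB,k)$. By Fubini's theorem, the random numbers can be fixed such that the result is correct on a set of variables of positive measure. One of the finitely many computation paths is followed on a subset of positive measure. Along this path, the outputs are rational functions of the variables, so they represent $\mat H\mat K$ identically. We thus obtain a program without branches and with at most $T$ operations. Recall also that a bilinear map which is computed by such a program has tensor rank at most twice the number of operations, see \cite{Str73} and \cite[Section~14.1]{BCS97}. We distinguish two cases, with $t$ as in Section~\ref{sec:cost}.

Suppose first that $2^{h-g}<w^t$. Then $p+1=\Ord(\log w)$, and \eqref{eq:Phi} gives $\Phi\lesssim k^{\omega-1}$. Let $\mat H$ and $\mat K$ have variable nearfield blocks and vanish elsewhere. The nearfield of the result consists of $N/k$ independent square products of order $k$. By \eqref{eq:sum}, we get $4T\ge k^{\omega-1}N$ and hence $\Phi N\lesssim T$.

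Suppose now that $2^{h-g}\ge w^t$. Let $\mat H$ be block diagonal, with a variable matrix $\mat D_\rho$ of order $\nu k$ for each cluster $\rho$ on level $h$. Every farfield block inside $\rho\times\rho$ has a side of length $k$ and is stored with an identity factor, so $\mat H\in\cH(\cB,k)$. For each cluster $\tau$ on the levels $1,\dots,g$, with sibling $\tau'$, let
\[
\mat K|_{\tau\times\tau'}=\mat X_\tau[\mat I_k,\mat 0]
\]
with a variable matrix $\mat X_\tau\in\R^{\tau\times k}$, and let $\mat K$ vanish elsewhere. Then $\mat H\mat K\in\cH(\cB,k)$, and the first $k$ columns of its block $\tau\times\tau'$ are $\mat H|_{\tau\times\tau}\mat X_\tau$. These depend on all entries of $\mat X_\tau$. The program must therefore read all of them, which shows $T\ge gkN$.

The program returns the block $\tau\times\tau'$ in factorized form. We recover its first $k$ columns by a product of shape $(\#\tau,k,k)$. Since $\#\tau\ge2^{h-g}\ge w^t$, Lemma~\ref{lem:dense}(b) shows that this takes $T'\lesssim gkN\le T$ further operations for all $\tau$ together. Let $\tau_1,\dots,\tau_g$ be the clusters on the levels $1,\dots,g$ which contain a given cluster $\rho$ on level $h$. The extended program computes
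\[
\mat D_\rho\big[\mat X_{\tau_1}|_\rho,\dots,\mat X_{\tau_g}|_\rho\big]
\]
for all $\rho$. These are $2^h\ge N/m$ independent products of shape $(\nu k,\nu k,gk)$. From \eqref{eq:sum}, \eqref{eq:Mbasic}, $m\le2\nu k$ and $w\le8gk$, we conclude that
\[
2(T+T')\ge\frac N{2m}M(\nu k,\nu k,gk)\ge\frac{\Phi N}{64}.
\]
Hence, $\Phi N\lesssim T$ in this case as well.
\end{proof}

For $d=p+1$, the theorem shows that the exponent $\omega-1$ in Corollary~\ref{cor:explicit}(i) is sharp, even among trees of logarithmic depth. Thus, unless $\omega=2$, some balance of the tree is necessary for the cost $\Ord(N\log^{1+\eta}N)$.

\section{Conclusion}\label{sec:conclusion}
Evaluating the matrix-vector products of all blocks together turns the interaction between the levels of two $\cH$-matrices into dense products of a favourable shape. For bounded ranks, leaf size and sparsity constant on a balanced tree, this lowers the cost of a near-best approximation of the product from $\Ord(N\log^2N)$ to $\Ord(N\log^{1+\eta}N)$. For $k=k^\star=n_{\min}$, fixed $\varepsilon$ and bounded sparsity constant, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case cost per index for every rank, depth and balance, up to an arbitrarily small power of $kp$.

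Several questions remain open. Estimate \eqref{eq:blockerror} holds for each block in expectation, and we do not know whether it can be guaranteed for all blocks simultaneously at the same cost. Nor do we know whether the larger cost in Theorem~\ref{thm:best} is necessary for high accuracy. Finally, our algorithms form Gram matrices and high matrix powers, so a version for floating point arithmetic would require a separate analysis.

\end{document}
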